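\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[The Condorcet Jury Property under centered priors]{On the almost sure failure of the Condorcet Jury Property under centered priors: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Romaniega Sancho proved that if the competences of independent voters are drawn from a centered prior (a product measure close to an i.i.d.\ one of mean $1/2$), then almost surely the probability of a correct majority does not tend to one. His proof combines the Berend--Paroush characterization of competent juries with the strong law of large numbers, the central limit theorem, recurrence of the random walk and Kakutani's theorem. We give a one-page proof that uses none of these and has no case distinctions. It rests on the Cauchy--Schwarz inequality, a bound for a binomial coefficient and Fatou's lemma, and it applies to every product prior whose means $m_i$ satisfy $\sum_i(m_i-1/2)^2<\infty$. Combined with two textbook results, the same idea gives short proofs of his companion theorems on biased priors and on noisy weights.
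\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Majority rule and the Condorcet Jury Property}
A group has to choose between two options, one of which is correct. Its members vote independently, and the $i$-th one is right with probability $p_i$, called her competence. Put $X_i=1$ if she is right and $X_i=-1$ otherwise, and let $\bP_p$ be the law of the votes for the sequence $p=(p_i)_{i=1}^\infty$. The majority of the first $n$ voters is right when $S_n\coloneqq X_1+\dots+X_n$ is positive. The sequence $p$ has the \emph{Condorcet Jury Property} (CJP) if
\begin{equation}\label{eq:CJP}
\bP_p(S_n>0)\to1\qquad\text{as $n\to\infty$ through odd values.}
\end{equation}
We write $\cC_I\subset[0,1]^\bN$ for the set of these sequences. Condorcet's theorem of 1785 says that $\cC_I$ contains every constant sequence with value above $1/2$. Berend and Paroush \cite{BP98} later described the whole set.

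Since competences are rarely known, Romaniega Sancho \cite{Rom21} proposed to put a prior $\mu$ on $[0,1]^\bN$ and to compute $\mu(\cC_I)$. His main theorem \cite[Theorem 3.3]{Rom21} is that $\mu(\cC_I)=0$ whenever $\mu$ is \emph{centered}. Roughly, this means that the $p_i$ are independent and their laws approach a fixed law $\nu_0$ of mean $1/2$ at a summable rate; see Definition \ref{def:centered}.

\subsection{Weighted majority rule}
One may also decide according to the sign of $\sum_{i\le n}w_iX_i$ for some weights $w_i$. For known competences the optimal weights are the log-odds \cite{NP82}, which are unbounded and can be negative. In \cite[Theorem 4.3]{Rom21} it is shown that suitable bounded weights, observed with a small enough error, give the CJP almost surely as long as the prior gives positive mass to competences above $1/2$.

\subsection{Motivation and main results}
Our purpose is to simplify the proof that $\mu(\cC_I)=0$. The only earlier proof we know is the original one \cite[Appendix A]{Rom21}, which runs as follows.
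\begin{itemize}
\item The theorem of \cite{BP98} reduces the CJP to two alternative conditions on $p$.
\item For i.i.d.\ competences, the first condition is excluded by the strong law, the central limit theorem and Slutsky's theorem, and the second by the strong law.
\item Both arguments break down for $\nu_0=\frac12(\delta_0+\delta_1)$. This case is settled by recurrence of the simple random walk.
\item Kakutani's theorem \cite{Kak48} transfers the result to the other centered priors.
\end{itemize}

The proof given here never asks which sequences have the CJP. It averages the law of the \emph{votes} over the prior, which turns the voters into independent and nearly fair coins. A jury with the CJP is very likely to be right at each of $r$ given large sizes. Fair coins achieve this with probability at most $(3/4)^r$ if the sizes are far apart. Comparing the two facts gives
\[
\mu(\cC_I)^2\le K\,(3/4)^r\qquad\text{for every } r,
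\]
with a finite constant $K$ that depends only on the means $m_i$ of the $p_i$. No limit theorem for sums and no zero--one law is involved. The outcome is Theorem \ref{th:main}, which covers all centered priors and, more generally, all product priors with $\sum_i(m_i-1/2)^2<\infty$.

Averaging also shortens the other theorems of \cite{Rom21}. With Hoeffding's inequality it gives the results on biased priors and on weights (Theorems \ref{th:biased} and \ref{th:weighted}). With the central limit theorem it gives Theorem \ref{th:extension}, which contains \cite[Theorems B.1 and B.3]{Rom21} and drops their hypotheses on atoms and on the variances of the $p_i$. The proof of Theorem \ref{th:main} does not depend on these additions.

The individual devices are classical. That a coin with a random bias is a coin with the mean bias is folklore; in the language of random media, we pass to the annealed law. Our comparison with fair coins is the usual second moment bound for a likelihood ratio. It is a quantitative form, for coins, of one half of Kakutani's theorem; compare \cite{HK97,LPP01}. Cutting a walk into rapidly growing independent blocks is familiar from the law of the iterated logarithm \cite[Section VIII.5]{Fel68}. The phenomenon behind it, that normalized sums become independent of any fixed event, is R\'enyi's mixing \cite{Ren58}. Our contribution is to combine these devices for the present problem.

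\subsection{Organization of the paper}
Section \ref{sec:notation} fixes the notation. Section \ref{sec:prior} contains the statements for simple majority rule, Section \ref{sec:weighted} the statement for weighted majority rule, and Section \ref{sec:conclusion} some final comments. The complete proof of the main theorem is Appendix \ref{ap:main}. Appendix \ref{ap:extension} extends it, and Appendix \ref{ap:positive} proves the biased and weighted theorems.

\section{Notation and some definitions}\label{sec:notation}
All measures are Borel probability measures. For a product measure $\mu=\prod_{i=1}^\infty\nu_i$ on $[0,1]^\bN$ we put
\[
m_i\coloneqq\int x\,d\nu_i(x),\qquad a_i\coloneqq 2m_i-1.
\]
Thus $\bP_m$ is the law of the votes when the competences are $m=(m_i)_{i=1}^\infty$. We write $\bP_{1/2}$ for the law of independent fair votes. An event $E$ that depends only on the first $n$ votes is identified with a subset of $\{-1,1\}^n$. Its probability $\bP_p(E)$ is a polynomial in $p_1,\dots,p_n$, so $\cC_I$ is a Borel set.

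If $\nu\ll\nu_0$ has density $\rho$, the Hellinger integral is $H(\nu,\nu_0)\coloneqq\int\sqrt\rho\,d\nu_0\le1$. Following \cite[Definition A.4]{Rom21}, $\cD$ is the class of distances and divergences $d$ for which
\begin{equation}\label{eq:D}
1-H(\nu,\nu_0)\le C\,d(\nu,\nu_0)
\end{equation}
with a constant $C$ independent of $\nu$. The total variation distance and the Kullback--Leibler divergence are examples.

The restriction to odd $n$ in \eqref{eq:CJP} is harmless. Our negative results use only odd $n$ and our positive results give convergence along all $n$, so every statement holds under either convention.

\section{On the prior probability of the CJP}\label{sec:prior}

\subsection{Preliminary example}
Let the $p_i$ be independent and uniform on $[0,1]$. For three voters,
\[
\bP_p(S_3>0)=p_1p_2+p_1p_3+p_2p_3-2p_1p_2p_3.
\]
This polynomial is affine in each variable, so integrating it amounts to replacing each $p_i$ by its mean $1/2$. The same holds for every odd $n$, and hence $\int\bP_p(S_n>0)\,d\mu(p)=1/2$. On $\cC_I$ the integrand tends to one, so Fatou's lemma already gives $\mu(\cC_I)\le1/2$. To get from $1/2$ to $0$, we will test the jury at several sizes at once.

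\subsection{Centered measures}
The following combines \cite[Definitions 3.1 and 3.10]{Rom21}.

\begin{definition}\label{def:centered}
Let $b\in[-\frac12,\frac12]$. A product measure $\mu=\prod_{i=1}^\infty\nu_i$ on $[0,1]^\bN$ is \emph{$b$-biased} if there are a measure $\nu_0$ on $[0,1]$ and $d\in\cD$ such that $\nu_i\ll\nu_0$ for all $i$,
\[
\int x\,d\nu_0(x)=\frac12+b\qquad\text{and}\qquad\sum_{i=1}^\infty d(\nu_i,\nu_0)<\infty.
\]
It is \emph{centered} if this holds with $b=0$.
\end{definition}

\begin{theorem}\label{th:main}
Every centered measure $\mu$ satisfies
\[
\mu(\cC_I)=0.
\]
More generally, this holds for every product measure on $[0,1]^\bN$ with $\sum_i a_i^2<\infty$.
\end{theorem}

The first assertion is \cite[Theorem 3.3]{Rom21}. Both are proved in Appendix \ref{ap:main}.

\begin{example}
Let $\nu_i$ be Lebesgue measure for odd $i$ and $\frac12(\delta_0+\delta_1)$ for even $i$. This prior is not centered, because two distinct alternating laws cannot converge to one $\nu_0$ in Hellinger distance. Still, every $a_i$ vanishes and the theorem applies.
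\end{example}

\subsection{The case $b\neq0$}
When there is a bias, its sign decides the outcome. This is \cite[Theorem 3.12 and Section 3.3]{Rom21}.

\begin{theorem}\label{th:biased}
Let $\mu$ be $b$-biased. If $b>0$, then $\mu(\cC_I)=1$. If $b<0$, then $\bP_p(S_n<0)\to1$ for $\mu$-almost every $p$.
\end{theorem}

\section{The weighted CJP with noisy weights}\label{sec:weighted}
Fix a measure $\nu_0$ on $[0,1]$, an integer $k\ge1$, numbers $W>1$ and $\sigma>0$, and a Borel function $g\colon[0,1]\to[0,1]$. The $i$-th voter receives the weight
\[
w_i\coloneqq1+(W-1)p_i^k+\varepsilon_i,
\]
where $\varepsilon_i$ is an error. Let $\tilde\nu_0$ be the law of a pair $(x,\varepsilon)$ such that $x$ has law $\nu_0$ and, given $x$, the error $\varepsilon$ is an $\mathcal N(0,\sigma^2)$ variable conditioned to lie in
\begin{equation}\label{eq:interval}
\bigl(-(W-1)g(x),\ (W-1)(1-g(x))\bigr).
\end{equation}
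Let $\cC_I^w$ be the set of sequences $(p_i,\varepsilon_i)_{i=1}^\infty$ for which $\bP_p\bigl(\sum_{i\le n}w_iX_i>0\bigr)\to1$.

\begin{theorem}\label{th:weighted}
Assume that $\nu_0((\frac12,1])>0$. There are $k\ge1$ and $c>0$, depending only on $\nu_0$, such that if
\begin{equation}\label{eq:threshold}
(W-1)\,c>1+\sigma,
\end{equation}
then $\mu(\cC_I^w)=1$ for every $\mu\ll\prod_{i=1}^\infty\tilde\nu_0$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:threshold} holds once $W-1$ and $(W-1)/\sigma$ both exceed $2/c$. Hence the choice $g(x)=x$ gives \cite[Theorem 4.3]{Rom21} as it is stated there. The choice $g(x)=x^k$ keeps all the weights in $[1,W]$, which is the range intended in that paper.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
The failure of the CJP under a centered prior comes from two features of the prior: its coordinates are independent, and their means are close to $1/2$. The shape of the laws $\nu_i$ disappears on averaging. This is why atoms at $0$ and $1$ need no separate treatment.

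Independence of the competences cannot simply be dropped. As observed in \cite[Section 3.2]{Rom21}, if all voters share a single uniformly distributed competence, then the CJP has probability $1/2$. In that case the averaged votes are still fair, but they are no longer independent.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\subsection*{Step 1: the means}
Let $\mu$ be centered, $\rho_i\coloneqq d\nu_i/d\nu_0$ and $H_i\coloneqq H(\nu_i,\nu_0)$. Since $\nu_0$ has mean $1/2$, we have $a_i=\int(2x-1)(\rho_i-1)\,d\nu_0$. As $|2x-1|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:means}
a_i^2\le\int(\sqrt{\rho_i}-1)^2\,d\nu_0\int(\sqrt{\rho_i}+1)^2\,d\nu_0=(2-2H_i)(2+2H_i)\le8(1-H_i).
\end{equation}
By \eqref{eq:D} and Definition \ref{def:centered}, $\sum_ia_i^2<\infty$. From now on $\mu$ is any product measure with this property, so that $K\coloneqq\prod_{i=1}^\infty(1+a_i^2)$ is finite.

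\subsection*{Step 2: averaging over the prior}
Let $E\subset\{-1,1\}^n$. Since $\mu$ is a product measure,
\begin{equation}\label{eq:average}
\int\bP_p(E)\,d\mu(p)=\sum_{x\in E}\,\prod_{i=1}^n\int\frac{1+(2p_i-1)x_i}{2}\,d\nu_i(p_i)=2^{-n}\sum_{x\in E}\,\prod_{i=1}^n(1+a_ix_i).
\end{equation}
Summing over the whole cube, $2^{-n}\sum_x\prod_{i\le n}(1+a_ix_i)^2=\prod_{i\le n}(1+a_i^2)\le K$. So, by Cauchy--Schwarz,
\begin{equation}\label{eq:compare}
\int\bP_p(E)\,d\mu(p)\le\sqrt{K\,\bP_{1/2}(E)}.
\end{equation}

\subsection*{Step 3: fair coins are rarely right at many distant sizes}
For even $\ell\ge2$, a sum of $\ell$ fair votes takes any given value with probability at most $\ell^{-1/2}$. Indeed, the largest of these probabilities is $u=2^{-\ell}\binom{\ell}{\ell/2}=\frac12\cdot\frac34\cdots\frac{\ell-1}{\ell}$, and $u^2\le\frac12\cdot\frac23\cdot\frac34\cdots\frac{\ell}{\ell+1}=\frac1{\ell+1}$.

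Define odd numbers by $n_0\coloneqq1$ and $n_{j+1}\coloneqq n_j+16n_j^2$. For $N,r\ge1$ let
\begin{equation}\label{eq:event}
E_{N,r}\coloneqq\{S_{n_{N+1}}>0,\ \dots,\ S_{n_{N+r}}>0\}.
\end{equation}
The block sums $T_j\coloneqq S_{n_{j+1}}-S_{n_j}$ are independent. Since $S_{n_j}\le n_j$, the inequality $S_{n_{j+1}}>0$ forces $T_j>-n_j$. For fair votes, $T_j$ is positive with probability at most $1/2$ by symmetry. It equals each of the $n_j$ integers in $(-n_j,0]$ with probability at most $(16n_j^2)^{-1/2}=1/(4n_j)$. Hence $\bP_{1/2}(T_j>-n_j)\le3/4$, and
\begin{equation}\label{eq:fair}
\bP_{1/2}(E_{N,r})\le\prod_{j=N}^{N+r-1}\bP_{1/2}(T_j>-n_j)\le(3/4)^r.
\end{equation}

\subsection*{Step 4: conclusion}
Fix $r$. If $p\in\cC_I$, each of the $r$ conditions in \eqref{eq:event} has $\bP_p$-probability tending to one as $N\to\infty$, so $\bP_p(E_{N,r})\to1$. By Fatou's lemma, \eqref{eq:compare} and \eqref{eq:fair},
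\[
\mu(\cC_I)\le\liminf_{N\to\infty}\int\bP_p(E_{N,r})\,d\mu(p)\le\sqrt{K\,(3/4)^r}.
\]
Letting $r\to\infty$ gives $\mu(\cC_I)=0$.\qed

\section{Extending Theorem \ref{th:main}}\label{ap:extension}
If we allow ourselves the central limit theorem, the same argument reaches more priors. The mean and variance of $S_n$ under $\bP_m$ are
\[
A_n\coloneqq\sum_{i=1}^na_i,\qquad V_n\coloneqq\sum_{i=1}^n(1-a_i^2).
\]

\begin{theorem}\label{th:extension}
Let $\mu$ be a product measure on $[0,1]^\bN$ with $V_n\to\infty$ and $\liminf_n A_n/\sqrt{V_n}<\infty$. Then $\mu(\cC_I)=0$.
\end{theorem}

\begin{proof}
We use the following case of Lyapunov's theorem \cite[Section 27]{Bil95}: for independent, uniformly bounded variables whose variances have infinite sum, the standardized partial sums converge in law to $\mathcal N(0,1)$. Let $\Phi$ be the distribution function of this law.

Since $A_{n+1}\le A_n+1$ and $V_n$ is nondecreasing and unbounded, there are $\beta>0$ and an infinite set $J$ of odd numbers such that $A_n\le\beta\sqrt{V_n}$ for $n\in J$. Fix $\theta$ with $\Phi(\beta+1)<\theta<1$. Given $k\ge1$, let $n\in J$ satisfy $n>k$ and $\sqrt{V_n}\ge2k$. If $S_n-S_k>-k$, then $S_n>-2k\ge-\sqrt{V_n}$. Therefore
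\[
\bP_m(S_n-S_k>-k)\le\bP_m\left(\frac{S_n-A_n}{\sqrt{V_n}}>-\beta-1\right),
\]
and the right-hand side tends to $\Phi(\beta+1)$. So we can choose $n_0<n_1<\cdots$ in $J$, one after another, with $\bP_m(S_{n_{j+1}}-S_{n_j}>-n_j)\le\theta$.

Define $E_{N,r}$ by \eqref{eq:event} with these sizes. Independence of the blocks gives $\bP_m(E_{N,r})\le\theta^r$, as in \eqref{eq:fair}. Identity \eqref{eq:average} holds for every product measure, and its right-hand side is $\bP_m(E)$. Fatou's lemma, applied as in Step 4, now yields $\mu(\cC_I)\le\theta^r$ for every $r$.
\end{proof}

\begin{remark}
The hypotheses of both \cite[Theorem B.1]{Rom21} and \cite[Theorem B.3]{Rom21} include
\[
\limsup_{n\to\infty}\frac{A_n}{\sqrt n}<\infty,\qquad\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\int x(1-x)\,d\nu_i(x)>0.
\]
By Jensen's inequality, $1-a_i^2=4m_i(1-m_i)\ge4\int x(1-x)\,d\nu_i(x)$. The second condition thus gives $\liminf_nV_n/n>0$, and then the first shows that Theorem \ref{th:extension} applies. The remaining hypotheses of those two theorems are not needed.
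\end{remark}

\section{Proofs of Theorems \ref{th:biased} and \ref{th:weighted}}\label{ap:positive}
Both theorems follow from one lemma, which is again proved by averaging.

\begin{lemma}\label{lem:positive}
Suppose that under $\mu$ the pairs $(p_i,w_i)$ are independent, that $|w_i|\le L$ for a constant $L$, and that $\liminf_i\int w_i(2p_i-1)\,d\mu>0$. Then $\bP_p\bigl(\sum_{i\le n}w_iX_i>0\bigr)\to1$ $\mu$-almost surely.
\end{lemma}

\begin{proof}
Hoeffding's inequality \cite[Theorem 2]{Hoe63} states that independent variables $Y_1,\dots,Y_n$ with values in $[-L,L]$ satisfy $\bP\bigl(\sum_i(Y_i-\bE Y_i)\le-t\bigr)\le e^{-t^2/(2nL^2)}$ for $t>0$. Draw first the pairs and then the votes. Under this joint law the variables $Y_i=w_iX_i$ are independent, with means $\int w_i(2p_i-1)\,d\mu$. For some $\gamma>0$ and all large $n$, the first $n$ means add up to at least $\gamma n$, and so
\[
\int\bP_p\Bigl(\sum_{i\le n}w_iX_i\le0\Bigr)\,d\mu\le e^{-\gamma^2n/(2L^2)}.
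\]
The sum over $n$ of the integrands therefore has a finite integral. It is finite almost surely, so its terms tend to zero almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:biased}]
With the notation of Step 1, we now have $a_i-2b=\int(2x-1)(\rho_i-1)\,d\nu_0$. The computation \eqref{eq:means} gives $(a_i-2b)^2\le8(1-H_i)\to0$. Apply Lemma \ref{lem:positive} with every $w_i$ equal to the sign of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weighted}]
By absolute continuity it is enough to treat $\mu=\prod_{i=1}^\infty\tilde\nu_0$. We choose $k$ as in \cite[Appendix C]{Rom21}. By monotone convergence,
\[
2^k\int x^k(2x-1)\,d\nu_0\ge-1+\int_{(1/2,1]}(2x)^k(2x-1)\,d\nu_0\to\infty\qquad(k\to\infty),
\]
so we can fix $k$ with $c\coloneqq\int x^k(2x-1)\,d\nu_0>0$.

The endpoints $u,v$ of the interval \eqref{eq:interval} satisfy $u\le0\le v$. With $\varphi(t)\coloneqq e^{-t^2/(2\sigma^2)}$, this gives
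\[
\int_u^v\Bigl(1-\frac{t^2}{\sigma^2}\Bigr)\varphi(t)\,dt=v\varphi(v)-u\varphi(u)\ge0.
\]
Thus the conditional second moment of $\varepsilon_i$ given $p_i$ is at most $\sigma^2$, and hence $\int|\varepsilon_i|\,d\mu\le\sigma$. Since $|2p_i-1|\le1$,
\[
\int w_i(2p_i-1)\,d\mu\ge-1+(W-1)c-\sigma,
\]
which is positive by \eqref{eq:threshold}. Finally $|w_i|\le2W$, so Lemma \ref{lem:positive} applies.
\end{proof}

\end{document}
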